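# COMPONENTWISE IMPROPER SPARSE PCA UNDER AN ARBITRARY COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A subspace built from $s$ of $d$ features can be judged by how much variance each of its components retains. We ask whether an efficient estimator can match the best such subspaces, component by component, when nothing is assumed about the covariance $\mathbf\Sigma$. Let $\omega_j$ be the largest $j$-th eigenvalue of any $s\times s$ principal submatrix of $\mathbf\Sigma$. For Gaussian data, and more generally for data that are sub-Gaussian relative to their covariance, we give a polynomial-time estimator that uses $\widetilde O(s^2/\varepsilon^2)$ samples and returns one subspace whose $j$-th principal variance is at least $(1-\varepsilon)\omega_j$ for every $j$. It needs no eigengap, no sparse eigenvector and no bound on the condition number.

The estimator is improper, meaning that its output need not be sparse. If at most $\bar k\ge k$ eigenvalues of $\mathbf\Sigma$ exceed $(1-\varepsilon)\omega_k$, a variant matches the first $k$ components using $\widetilde O(sk^2\bar k/\varepsilon^2)$ features and $\widetilde O(s(s+\bar k)/\varepsilon^2)$ samples. With $r+1$ times fewer samples, the improper estimator still matches $\omega_{j+r}$, so it loses at most $r$ components. For fixed $\varepsilon\le1/10$, $r+1\le s/2$ and $d\ge40s^2$, we prove a statistical query lower bound of the same order $s^2/(r+1)$, up to logarithms.

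## 1 INTRODUCTION

When the sample size $n$ is far below the dimension $d$, ordinary PCA is inconsistent, and sparsity is the usual remedy [14]. Efficient methods come with guarantees when the leading eigenspace is itself sparse and is separated from the rest of the spectrum [16, 22]. In practice the feature budget $s$ is the analyst's choice, and there is little reason for any eigenvector to respect it.

A recent paper [1] makes this point for several components that share one budget. It shows that maximizing the captured trace can leave the weakest component with no variance at all, and it proposes to maximize the worst retention ratio

$$R(\mathbf V)=\min_{j\in[k]}\frac{\lambda_j(\mathbf V^\top\mathbf\Sigma\mathbf V)}{\lambda_j(\mathbf\Sigma)}$$

over orthonormal $\mathbf V$ with at most $s$ non-zero rows. Its algorithm reaches a local maximum. Its statistical theorem concerns the global maximizer, assumes that the budget covers a truly sparse eigenspace, and needs more samples as $\lambda_1/\lambda_k$ grows. The case that motivates the criterion, with weak components and an insufficient budget, is left without a guarantee.

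Three obstacles stand in the way of one.

1. The model-free guarantee for the Fantope relaxation [17] controls a trace, with an additive error proportional to $\lambda_1$. That error can exceed the whole variance of a weak component.
2. Without an eigengap, the solution of a semidefinite relaxation may have very high rank and need not be close to any $k$-dimensional subspace.
3. Projecting out one component at a time can turn a sparse instance into a dense one [16].

We overcome all three by counting eigenvalues. The inequality $\lambda_j(\mathbf\Sigma_S)>\theta$ says that the indefinite form $\mathbf\Sigma-\theta\mathbf I$ is positive on a $j$-dimensional space of vectors supported on $S$. If we deflate by orthogonality *in this shifted form*, each extracted direction removes at most one dimension from that space. What remains is still supported on $S$ and has lost no variance. We call the resulting method **SHADE** (Shifted Agnostic Deflation).

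### CONTRIBUTIONS

The upper bounds below assume the tail condition of Setting 1, which every centred Gaussian satisfies.

- **Every component, under every covariance.** From $\widetilde O(s^2/\varepsilon^2)$ samples, SHADE returns a possibly dense subspace that is within a factor $1-\varepsilon$ of every $s$-feature subspace in every eigenvalue (Theorem 6). The same output therefore competes with the sparse optimum of the worst-case criterion, of the trace, and of every other monotone homogeneous criterion. To our knowledge, no efficient estimator with this property was known for $k>1$.
- **Feature selection when few eigenvalues are large.** If at most $\bar k\ge k$ eigenvalues exceed $(1-\varepsilon)\omega_k$, the output can be supported on a number of features that is linear in $s$, polynomial in $\bar k/\varepsilon$ and independent of $d$ (Theorem 7). For a known matrix, this is a polynomial-time bicriteria approximation scheme for the problem of [1].
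- **Recovery without the condition number.** If the leading eigenspace is $s$-sparse and has an eigengap, we recover it with exactly the budget $s$, from a sample size that does not depend on $\lambda_1/\lambda_k$ (Corollary 8).
- **The number of components that are lost.** Giving up $r$ components divides the sample size by $r+1$. A statistical query lower bound has the same order in $s$ and $r$ when $r+1\le s/2$ and $d\ge40s^2$ (Proposition 9).

**Notation.** Eigenvalues are listed in decreasing order, with $\lambda_j=0$ beyond the dimension, and $x_+=\max(x,0)$. We write $\mathbf M_S$ for a principal submatrix, $\mathbb R^S$ for the vectors supported on $S$, and $\mathbf M[\mathbf y]=\mathbf y^\top\mathbf M\mathbf y$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\mathbf V\|_{2,0}$ counts non-zero rows. For orthonormal $d\times k$ matrices, $\sin^2\angle(\mathbf V,\mathbf V')=1-\|\mathbf V^\top\mathbf V'\|_F^2/k$. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides logarithms.

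## 2 PROBLEM FORMULATION

**The setting.** We restrict the tails of the distribution and leave its covariance free.

**Setting 1** (Agnostic sparse $k$-PCA). We observe $n$ independent copies of a centred $\mathbf x\in\mathbb R^d$ with an arbitrary covariance $\mathbf\Sigma$. For some $\sigma\ge1$,

$$\|\langle\mathbf u,\mathbf x\rangle\|_{\psi_2}\le\sigma\,\mathbf\Sigma[\mathbf u]^{1/2}\qquad\text{for all }\mathbf u .$$

We are given integers $k\ge1$ and $r\ge0$ with $k+r\le s\le d$, and $\varepsilon,\delta\in(0,1)$. We put $\ell=\log(2d/(\varepsilon\delta))$.

This is the tail condition of [17]. Gaussians satisfy it with an absolute constant $\sigma$.

**The benchmark.** For $j\le s$ let

$$\omega_j=\max_{|S|=s}\lambda_j(\mathbf\Sigma_S).$$

Each $j$ may use its own support. We seek one orthonormal $\mathbf V\in\mathbb R^{d\times k}$ with

$$\lambda_j(\mathbf V^\top\mathbf\Sigma\mathbf V)\ \ge\ (1-\varepsilon)\,\omega_{j+r}\qquad\text{for all }j\in[k].\tag{1}$$

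By interlacing, every orthonormal $\mathbf V'$ with $\|\mathbf V'\|_{2,0}\le s$ has $\lambda_j(\mathbf V'^\top\mathbf\Sigma\mathbf V')\le\omega_j$. Hence (1) with $r=0$ gives $R(\mathbf V)\ge(1-\varepsilon)R(\mathbf V')$ for all such $\mathbf V'$.

**The output must be allowed more than $s$ features.** For a small constant $\varepsilon$, achieving (1) with $\|\mathbf V\|_{2,0}\le s$ is NP-hard even when $k=1$, $r=0$ and $\mathbf\Sigma$ is known [5]. Allowing a dense output leaves the statistical difficulty intact. For $\mathbf\Sigma=\mathbf I+\mathbf v\mathbf v^\top$ with $\mathbf v$ an $s$-sparse unit vector, (1) with $k=1$ and $r=0$ forces recovery of $\mathbf v$. Planted clique reductions indicate that efficient recovery needs about $s^2$ samples [2, 4, 23].

## 3 SHIFTED AGNOSTIC DEFLATION

Split the sample into three equal batches, with sample covariances $\widehat{\mathbf\Sigma}^{(1)},\widehat{\mathbf\Sigma}^{(2)},\widehat{\mathbf\Sigma}^{(3)}$. Take $K=240k$, except in Theorem 7, and put

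$$\eta=\frac{\varepsilon}{20},\quad g=\Big\lfloor\frac r2\Big\rfloor+1,\quad h=\sum_{b=1}^K\frac1b,\quad a=\frac{6s}{\eta},\quad \tau=\frac{\sqrt g}{2a},\quad \beta=\frac{g}{16haK}.$$

Let $\kappa_j=\lambda_j(\widehat{\mathbf\Sigma}^{(1)})$. The *levels* are the integer powers of $1+\eta$ that lie in $[\kappa_j/(4d^2),\,2\kappa_j]$ for some $j\le k+r$. There are $O(s\log(2d)/\varepsilon)$ of them.

For a level $\theta$ define

$$\mathbf H_\theta=\mathbf\Sigma/\theta+\mathbf I,\qquad \mathbf Q_\theta=\mathbf\Sigma/\theta-\mathbf I,\qquad \nu(\theta)=\#\{j\le s:\ \omega_j\ge(1+10\eta)\theta\}.$$

A subspace is *$\theta$-good* if $\mathbf Q_\theta$ is non-negative on it. At each level we look for a good subspace of dimension at least $\min\{k,\nu(\theta)-g+1\}$.

### 3.1 A BASIS IN WHICH EVERY COORDINATE HAS BOUNDED VARIANCE

The first batch removes the dependence on the condition number. We need from it only that

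$$\tfrac12\mathbf\Sigma_T\preccurlyeq\widehat{\mathbf\Sigma}^{(1)}_T\preccurlyeq2\mathbf\Sigma_T\qquad\text{whenever }|T|\le2s.\tag{2}$$

**Lemma 1** (Pivoting). *Assume (2). At each level $\theta$ one can compute from the first batch a set $J$ with $|J|\le2k$ such that one of the following holds.*

*(a) $|J|=2k$, and $\mathbb R^J$ contains a $\theta$-good subspace of dimension $k$.*

*(b) $|J|<2k$, and one also obtains an invertible $\mathbf B$ whose columns satisfy $\mathbf b_i\in\mathbb R^{J\cup\{i\}}$ and $\mathbf H_\theta[\mathbf b_i]\le24$. For $\mathbf x\in\mathbb R^S$ with $|S|\le s$, the vector $\mathbf y=\mathbf B^{-1}\mathbf x$ lies in $\mathbb R^{S\cup J}$ and satisfies $\|\mathbf y\|_2^2\le2\mathbf H_\theta[\mathbf x]$.*

All proofs are in Appendix B. In case (b) we work in the basis $\mathbf B$ and write

$$\mathbf H=\mathbf B^\top\mathbf H_\theta\mathbf B,\qquad\mathbf Q=\mathbf B^\top\mathbf Q_\theta\mathbf B,\qquad\mathbf E=\mathbf B^\top(\widehat{\mathbf\Sigma}^{(2)}-\mathbf\Sigma)\mathbf B/\theta .$$

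The matrices $\widehat{\mathbf H}=\mathbf H+\mathbf E$ and $\widehat{\mathbf Q}=\mathbf Q+\mathbf E$ can be computed from the data.

**Lemma 2** (Accuracy). *Suppose $n\ge C\sigma^4s(s+hK)\ell/(g\varepsilon^2)$. With probability at least $1-\delta/2$, (2) holds, and at every level in case (b):*

*(i) $\|\mathbf E\|_\infty\le\tau$;*

*(ii) $|\mathbf E[\mathbf y]|\le\eta\mathbf H[\mathbf y]$ for every $3s$-sparse $\mathbf y$;*

*(iii) $|\mathbf E[\mathbf y]|\le\eta\mathbf H[\mathbf y]+\beta\|\mathbf y\|_1^2$ for every $\mathbf y$.*

### 3.2 THE SHIFTED RECURSION IS CLOSED

Lemmas 3 and 4 are deterministic statements on the event of Lemma 2, and they hold for any $K\ge k$. Define two empirical forms,

$$\mathbf A=\widehat{\mathbf Q}-\eta\widehat{\mathbf H},\qquad\widehat{\mathbf P}=\widehat{\mathbf Q}-2\eta\widehat{\mathbf H}.$$

Given the subspace $U$ found so far, consider the semidefinite program

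$$
(\mathcal P_U):\qquad\max\ \langle\widehat{\mathbf P},\mathbf Z\rangle\quad\text{subject to}\quad
\begin{cases}
\mathbf 0\preccurlyeq\mathbf Z\preccurlyeq\mathbf D,\quad\mathbf D\text{ diagonal},\quad\operatorname{tr}\mathbf D\le a,\\
\|\mathbf Z\|_1\le a\sqrt g,\\
\mathbf Z\mathbf A\mathbf u=\mathbf 0\quad\text{for all }\mathbf u\in U.
\end{cases}
$$

**Lemma 3** (Closure). *For every subspace $U$ with $\dim U\le\nu(\theta)-g$, the value of $(\mathcal P_U)$ is at least $g$.*

Nothing is assumed about the accuracy of $U$, so errors do not accumulate along the recursion.

Let $\mathbf Z$ be feasible with value at least $0.9g$, and put $\mathbf M=\mathbf Z^{1/2}\mathbf A\mathbf Z^{1/2}$. Call $\mathbf Z$ *concentrated* if $\lambda_b(\mathbf M)\ge g/(4hb)$ for some $b\le K$. In that case its *block* is the image under $\mathbf Z^{1/2}$ of a top-$b$ eigenspace of $\mathbf M$. Otherwise call $\mathbf Z$ *diffuse*.

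**Lemma 4** (Dichotomy).

*(i) Start from $U=\{\mathbf 0\}$, and repeatedly add the block of a concentrated solution of $(\mathcal P_U)$, doing so only while $\dim U<k$. Each block raises the dimension by its $b$. Throughout, every $\mathbf y\in U$ satisfies*

$$2\beta\|\mathbf y\|_1^2\le\mathbf A[\mathbf y]\le2\mathbf Q[\mathbf y].\tag{3}$$

*In particular $\mathbf BU$ is $\theta$-good.*

*(ii) If $\mathbf Z$ is diffuse, then $\mathbf N=\mathbf Z^{1/2}(\mathbf Q-2\eta\mathbf H)\mathbf Z^{1/2}$ satisfies*

$$\operatorname{tr}\mathbf N>\sum_{b\le K}\lambda_b(\mathbf N)_+ .\tag{4}$$

The rank of a diffuse solution may be much larger than $n$, so we cannot estimate $\mathbf N$. The next lemma shows that (4) is enough to obtain all $k$ directions at once.

**Lemma 5** (Gaussian sketch). *Let $K=240k$, let the symmetric matrix $\mathbf N$ satisfy (4), and let $\mathbf\Gamma\in\mathbb R^{d\times2K}$ have independent standard Gaussian entries. With probability at least $1/2$, the range of $\mathbf\Gamma$ contains a $k$-dimensional subspace on which $\mathbf N$ is positive definite.*

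### 3.3 THE ALGORITHM

At each level $\theta$, SHADE produces a subspace $W_\theta$ and an integer $p(\theta)\le k$ as follows.

1. Apply Lemma 1. In case (a), return $\mathbb R^J$ with $p=k$. Otherwise set $U=\{\mathbf 0\}$.
2. While $\dim U<k$, find a feasible $\mathbf Z$ within $g/10$ of the optimum of $(\mathcal P_U)$.
   - If its value is below $0.9g$, return $\mathbf BU$ with $p=\dim U$.
   - If it is concentrated, add its block to $U$.
   - If it is diffuse, return the joint range of $\lceil C\ell\rceil$ independent sketches $\mathbf B\mathbf Z^{1/2}\mathbf\Gamma$, with $p=k$.
3. Return a $k$-dimensional subspace of $\mathbf BU$, with $p=k$.

**Combining the levels.** Let $I$ consist of $k$ and the positive multiples of $g$ below $k$. For $i\in I$, let $\theta_i$ be the largest level with $p(\theta_i)\ge i$, if there is one.

- If $p(\theta_i)<k$, keep an $i$-dimensional subspace of $W_{\theta_i}$.
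- If $p(\theta_i)=k$, then $\theta_i=\theta_k$, and we keep $W_{\theta_k}$.

Let $W$ be the sum of the kept subspaces and $\mathbb R^{[k]}$. The output $\mathbf V$ consists of the top $k$ eigenvectors of $\widehat{\mathbf\Sigma}^{(3)}$ compressed to $W$.

Each level needs at most $k$ semidefinite programs. We count real arithmetic operations and treat eigendecompositions as exact. The running time is then polynomial in $d$, $n$ and the logarithm of the largest ratio between positive $\kappa_j$. For rational data, that logarithm is polynomial in the input length.

### 3.4 STATISTICAL GUARANTEE UNDER AN ARBITRARY COVARIANCE

**Theorem 6** (Componentwise guarantee). *In Setting 1, suppose that*

$$n\ \ge\ C\sigma^4\,\frac{s\,(s+k\log k)}{(r+1)\,\varepsilon^2}\,\log\frac{2d}{\varepsilon\delta}.\tag{5}$$

*With probability at least $1-\delta$, SHADE returns in polynomial time an orthonormal $\mathbf V\in\mathbb R^{d\times k}$, not necessarily sparse, such that*

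$$\lambda_j(\mathbf V^\top\mathbf\Sigma\mathbf V)\ \ge\ (1-\varepsilon)\max_{|S|=s}\lambda_{j+r}(\mathbf\Sigma_S)\qquad\text{for every }j\in[k].$$

Subspaces built from concentrated solutions can be sparsified because of (3). A diffuse solution can occur only if $\mathbf\Sigma$ has more than $K$ eigenvalues above the current level. These two facts give a version that selects features.

**Theorem 7** (Sparse output). *In Setting 1 with $r=0$, suppose we know an integer $\bar k\in[k,d]$ with $\lambda_{\bar k+1}(\mathbf\Sigma)\le(1-\varepsilon)\omega_k$. Suppose also that $n\ge C\sigma^4s(s+\bar k\log\bar k)\ell/\varepsilon^2$. With probability at least $1-\delta$, a polynomial-time variant of SHADE returns an orthonormal $\mathbf V$ satisfying (1) and*

$$\|\mathbf V\|_{2,0}\ \le\ C\,\frac{s\,k^2\,\bar k\,\log(2\bar k)\,\log(2k/\delta)}{\varepsilon^2}.$$

*The same conclusion holds if $\mathbf\Sigma$ is given in place of a sample.*

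The remaining $d-\bar k$ eigenvalues need not decay. All of them may be as large as $(1-\varepsilon)\omega_k$.

**Corollary 8** (Sparse eigenspaces). *In Setting 1, but with $0\le r<k\le s$ as the only restriction on $k$ and $r$, write $\lambda_j=\lambda_j(\mathbf\Sigma)$. Suppose that $\lambda_k>0$, that $\lambda_{k+1}\le(1-\gamma)\lambda_k$, and that the top $k$ eigenvectors $\mathbf V^\star$ satisfy $\|\mathbf V^\star\|_{2,0}\le s$. If $\varepsilon\le\gamma/2$ and (5) holds, then with probability at least $1-\delta$ one obtains in polynomial time an orthonormal $\widetilde{\mathbf V}$ with $\|\widetilde{\mathbf V}\|_{2,0}\le s$ and*

$$\sin^2\angle(\widetilde{\mathbf V},\mathbf V^\star)\ \le\ \frac{36\,\varepsilon}{\gamma}+\frac{18\,r}{k}\log\frac{e\lambda_1}{\gamma\lambda_k}.$$

For $r=0$, the ratio $\lambda_1/\lambda_k$ appears neither in the error nor in the sample size. The bounds of [1, 17, 22] depend on it polynomially, even for Gaussian data.

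## 4 HOW MANY COMPONENTS MUST BE LOST

Read in reverse, Theorem 6 says that at constant accuracy about $s^2/n$ components are lost, once $n$ exceeds $s$ by logarithmic factors. We give evidence that this is the right order.

A statistical query algorithm asks for the means of functions $\phi:\mathbb R^d\to[0,1]$. If the true mean is $p$, the oracle $\mathrm{VSTAT}(n)$ may answer with any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of it [9]. The parameter $n\ge1$ plays the part of the sample size.

**Proposition 9** (Statistical query lower bound). *Let $q=r+1\le s/2$ and $d\ge40s^2$. There is a distribution over centred Gaussians, each with an $s$-sparse top-$q$ eigenspace and with $\omega_q\ge5/4$ and $\lambda_{q+1}=1$, for which the following holds. Suppose an algorithm makes $T\ge1$ queries to $\mathrm{VSTAT}(n)$ with*

$$n\le\frac{c\,s^2}{q\,\log s\,\log^2(sT)},$$

*and returns an orthonormal $\mathbf V$ with at most $s$ columns. Then, for some valid oracle, $\lambda_1(\mathbf V^\top\mathbf\Sigma\mathbf V)<9/8$ with probability at least $4/5$. In that event (1) fails for every $\varepsilon\le1/10$.*

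**Remark 10** (The spiked model is easier). Suppose that $\mathbf\Sigma=\mathbf I+\mathbf\Delta$ in Setting 1, with $\mathbf\Delta\succcurlyeq\mathbf 0$ supported on $s$ coordinates. Then diagonal thresholding [14] achieves (1) from $O\big(\sigma^4(s^2\ell/(r+1)^2+s)/\varepsilon^2\big)$ samples. At $r=0$ this is the same order as for a general covariance. At $r\approx\sqrt s$ it is about $s$, whereas the bound of Proposition 9 is about $s^{3/2}$.

## 5 LIMITATIONS

We do not know whether $\mathrm{poly}(s/\varepsilon)$ features suffice in polynomial time without the spectral hypothesis of Theorem 7. Our tail condition is relative to the covariance, which the absolute sub-Gaussian condition of [1] does not imply. Proposition 9 concerns a restricted model of computation, and SHADE, which uses raw samples, is not analyzed in that model. We have not optimized the running time and report no experiments.

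## 6 CONCLUSION

Under a relative sub-Gaussian condition, one efficiently computed subspace can match every $s$-feature subspace in every component, whatever the covariance. Up to logarithms, it needs the $s^2$ samples already associated with a single sparse spike. The output may be dense, and it can be made sparse when few eigenvalues of the covariance are large.

# Supplementary Material

## A RELATED WORK

**Agnostic guarantees.** The closest earlier result is Theorem 3 of Lei and Vu [17]. For any covariance, it produces a matrix in the Fantope whose inner product with $\mathbf\Sigma$ is within $O(L\lambda_1\sqrt{\log d/n})$ of the best one of $\ell_1$ norm at most $L$. Theorem 6 returns a subspace, controls each eigenvalue, and has relative error. For $k=1$ and $r=0$, such a guarantee follows readily from the relaxation of [8] and Gaussian rounding, and we do not claim that case. The componentwise viewpoint comes from [1], where the sample analogues of $\omega_j$ appear as sparse normalizers.

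**Approximation algorithms.** For one component, the known guarantees include polynomial approximation ratios [5], bicriteria bounds with additive error or further conditions [6], and running time exponential in the rank of an approximation [20]. Iakovidis and Pensia [13] obtain a constant factor on arbitrary covariances with $s^{O(\log s)}$ features. Theorem 7 adds a spectral hypothesis, and in return it treats all components with a number of features linear in $s$.

**Tools.** Schur complement deflation of $\mathbf\Sigma$ is due to Mackey [18]. Our constraint is its analogue for a shifted, indefinite form, and rests on the additivity of inertia [11]. Lemma 1 adapts determinant-based pivoting [10], and a change of dictionary for a few outlying eigenvalues appears in sparse regression [15]. Bounding the matrix variable by a diagonal matrix is familiar in sparse relaxations [7]. We also use Maurey's sampling argument, Oliveira's transfer principle [19], Gaussian conditioning [3], the fourth-moment argument of [12], and the average correlation method of [9].

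## B PROOFS

We use one concentration bound ([21], Theorem 4.7.1 and Exercise 4.7.3, applied after whitening). In Setting 1, fix a subspace $F$ of dimension $m$. With probability at least $1-2e^{-t}$, the covariance of a given batch satisfies

$$|(\widehat{\mathbf\Sigma}-\mathbf\Sigma)[\mathbf u]|\le C\sigma^2\Big(\sqrt{\tfrac{m+t}{n}}+\tfrac{m+t}{n}\Big)\mathbf\Sigma[\mathbf u]\qquad\text{for all }\mathbf u\in F.\tag{S1}$$

### B.1 Proof of Lemma 1

Let $\mathbf G=\mathbf I+\widehat{\mathbf\Sigma}^{(1)}/\theta$. By (2), $\mathbf G$ and $\mathbf H_\theta$ agree within a factor $2$ on $2s$-sparse vectors. For $i\notin J$ put

$$\rho(i\mid J)=\frac{\det\mathbf G_{J\cup\{i\}}}{\det\mathbf G_J}=\min_{\mathbf w\in\mathbb R^J}\mathbf G[\mathbf e_i-\mathbf w].$$

Starting from $J=\emptyset$, repeatedly apply the first of these rules that applies.

1. If some $i\in J$ has $\rho(i\mid J\setminus\{i\})<6$, delete it.
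2. If $|J|<2k$ and some $i\notin J$ has $\rho(i\mid J)>12$, add it.
3. Stop.

The potential $\det\mathbf G_J/6^{|J|}$ starts at $1$. It increases at each deletion, at least doubles at each addition, and never exceeds $(\max_i\mathbf G_{ii})^{2k}$. So there are at most $2k\log_2\max_i\mathbf G_{ii}$ additions, and no more deletions than additions.

**(a).** Suppose the procedure stops with $|J|=2k$. Each diagonal entry of $(\mathbf G_J)^{-1}$ equals $1/\rho(i\mid J\setminus\{i\})\le1/6$, so its trace is at most $k/3$. Hence fewer than $k$ eigenvalues of $\mathbf G_J$ are below $3$. It follows that $\lambda_k(\widehat{\mathbf\Sigma}^{(1)}_J)\ge2\theta$, and so $\lambda_k(\mathbf\Sigma_J)\ge\theta$.

**(b).** Suppose it stops with $|J|<2k$. Let $(\mathbf b_i)_{i\in J}$ be a $\mathbf G$-orthonormal basis of $\mathbb R^J$. For $i\notin J$, let $\mathbf b_i=\mathbf e_i-\mathbf w$ attain $\rho(i\mid J)$. This vector is $\mathbf G$-orthogonal to $\mathbb R^J$. The $\mathbf b_i$ form a basis, and $\mathbf H_\theta[\mathbf b_i]\le2\mathbf G[\mathbf b_i]\le24$.

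If $\mathbf x=\mathbf B\mathbf y\in\mathbb R^S$, then $y_i=x_i$ for $i\notin J$, so $\mathbf y\in\mathbb R^{S\cup J}$. Since $\mathbf G\succcurlyeq\mathbf I$,

$$2\mathbf H_\theta[\mathbf x]\ \ge\ \mathbf G[\mathbf x]=\sum_{i\in J}y_i^2+\mathbf G\Big[\sum_{i\notin J}y_i\mathbf b_i\Big]\ \ge\ \|\mathbf y\|_2^2.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Since $g\le s$, we have $n\ge C\sigma^4s\ell/\varepsilon^2$. Then (S1) and a union bound over supports give (2) with probability at least $1-\delta/4$.

Condition on such a first batch. This fixes the levels and their bases, and the logarithm of the number of levels is $O(\ell)$.

**(i).** Apply (S1) to each $\operatorname{span}(\mathbf b_i,\mathbf b_j)$ with $t=O(\ell)$. Since $\mathbf B^\top\mathbf\Sigma\mathbf B/\theta\preccurlyeq\mathbf H$ and $\mathbf H_{ii}\le24$, we get $|\mathbf E_{ij}|\le C'\sigma^2\sqrt{\ell/n}$. By the assumption on $n$, this is at most $\tau=\eta\sqrt g/(12s)$.

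**(ii).** Put $m=\max\{3s,\,1+\lceil48\eta/\beta\rceil\}=O(s+shK/g)$. Apply (S1) with $t=O(m\ell)$ to the span of every set of at most $m$ columns of $\mathbf B$. This gives $|\mathbf E[\mathbf y]|\le\eta\mathbf H[\mathbf y]$ for all $m$-sparse $\mathbf y$. The failure probabilities in (i) and (ii), summed over all levels, are at most $\delta/4$.

**(iii).** This step is the transfer principle of [19]. Each of the two forms $\mathbf F=\eta\mathbf H\pm\mathbf E$ is non-negative on $m$-sparse vectors, and $\mathbf F_{ii}\le48\eta$.

Given $\mathbf y\ne\mathbf 0$, let $\boldsymbol\xi$ equal $\|\mathbf y\|_1\operatorname{sign}(y_i)\mathbf e_i$ with probability $|y_i|/\|\mathbf y\|_1$. The mean $\bar{\boldsymbol\xi}$ of $m$ independent copies is $m$-sparse, so

$$0\le\mathbb E\,\mathbf F[\bar{\boldsymbol\xi}]\le\Big(1-\frac1m\Big)\mathbf F[\mathbf y]+\frac{48\eta}{m}\|\mathbf y\|_1^2 .$$

Therefore $\mathbf F[\mathbf y]\ge-48\eta\|\mathbf y\|_1^2/(m-1)\ge-\beta\|\mathbf y\|_1^2$. ∎

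### B.3 Proof of Lemma 3

By the definition of $\nu(\theta)$, there are a support $S$ of size $s$ and a subspace $L_0\subseteq\mathbb R^S$ of dimension $\nu(\theta)$ on which $\mathbf\Sigma[\mathbf x]\ge(1+10\eta)\theta\|\mathbf x\|_2^2$. Since $\eta\le1/20$, on $L_0$ we have

$$\mathbf Q_\theta[\mathbf x]=\mathbf H_\theta[\mathbf x]-2\|\mathbf x\|_2^2\ \ge\ \frac{10\eta}{2+10\eta}\mathbf H_\theta[\mathbf x]\ \ge\ 4\eta\,\mathbf H_\theta[\mathbf x].$$

The space $L=\mathbf B^{-1}L_0$ lies in $\mathbb R^{S\cup J}$, and $|S\cup J|\le3s$. Also $\widehat{\mathbf P}=\mathbf Q-2\eta\mathbf H+(1-2\eta)\mathbf E$. Lemmas 2(ii) and 1(b) therefore give

$$\widehat{\mathbf P}[\mathbf y]\ \ge\ \eta\mathbf H[\mathbf y]\ \ge\ \tfrac\eta2\|\mathbf y\|_2^2\qquad\text{for all }\mathbf y\in L.$$

The space $L\cap(\mathbf AU)^\perp$ has dimension at least $\nu(\theta)-\dim U\ge g$. Let $\mathbf\Pi$ be the orthogonal projector onto a $g$-dimensional subspace of it, and take

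$$\mathbf Z=\tfrac2\eta\mathbf\Pi,\qquad\mathbf D=\tfrac2\eta\operatorname{diag}(\mathbf 1_{S\cup J}).$$

Then $\mathbf Z\preccurlyeq\mathbf D$, $\operatorname{tr}\mathbf D\le a$, and $\|\mathbf Z\|_1\le3s\|\mathbf Z\|_F=a\sqrt g$. Moreover $\mathbf Z$ annihilates $\mathbf AU$, and $\langle\widehat{\mathbf P},\mathbf Z\rangle\ge g$. ∎

### B.4 Proof of Lemma 4

We first record two inequalities. For every sign vector $\boldsymbol\zeta$ we have $\mathbf Z[\boldsymbol\zeta]\le\operatorname{tr}\mathbf D\le a$. Hence

$$\|\mathbf Z^{1/2}\mathbf u\|_1^2=\max_{\boldsymbol\zeta}\langle\mathbf Z^{1/2}\boldsymbol\zeta,\mathbf u\rangle^2\le a\|\mathbf u\|_2^2 .\tag{S2}$$

Since $\mathbf A=\mathbf Q-\eta\mathbf H+(1-\eta)\mathbf E$, Lemma 2(iii) gives, for all $\mathbf y$,

$$(\mathbf Q-2\eta\mathbf H)[\mathbf y]-\beta\|\mathbf y\|_1^2\ \le\ \mathbf A[\mathbf y]\ \le\ \mathbf Q[\mathbf y]+\beta\|\mathbf y\|_1^2.\tag{S3}$$

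**(i).** Let $\mathbf y=\mathbf Z^{1/2}\mathbf u$ with $\mathbf u$ in the top-$b$ eigenspace of $\mathbf M$. Then $\mathbf A[\mathbf y]\ge g\|\mathbf u\|_2^2/(4hb)$. So the block has dimension $b$ and $\mathbf A$ is positive definite on it. By (S2),

$$\|\mathbf y\|_1^2\le\frac{4hab}{g}\,\mathbf A[\mathbf y].$$

The last constraint of $(\mathcal P_U)$ makes each block $\mathbf A$-orthogonal to the earlier ones. The sum of the blocks is therefore direct, and their dimensions $b_l$ add up to less than $k+K\le2K$.

Write $\mathbf y\in U$ as $\sum_l\mathbf y_l$, with one term in each block. By the triangle and Cauchy–Schwarz inequalities,

$$\|\mathbf y\|_1^2\le\Big(\sum_l\frac{4hab_l}{g}\Big)\sum_l\mathbf A[\mathbf y_l]\le\frac{8haK}{g}\mathbf A[\mathbf y]=\frac{\mathbf A[\mathbf y]}{2\beta}.$$

The right half of (S3) now gives $\mathbf Q[\mathbf y]\ge\mathbf A[\mathbf y]/2$.

**(ii).** By (S2) and the left half of (S3), $\mathbf N\preccurlyeq\mathbf M+\beta a\mathbf I$. Since $\mathbf Z$ is diffuse,

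$$\sum_{b\le K}\lambda_b(\mathbf N)_+\le\sum_{b\le K}\frac g{4hb}+K\beta a\le\frac{5g}{16}.$$

On the other hand, Lemma 2(i) gives

$$\operatorname{tr}\mathbf N=\langle\widehat{\mathbf P},\mathbf Z\rangle-(1-2\eta)\langle\mathbf E,\mathbf Z\rangle\ \ge\ 0.9g-\tau a\sqrt g=0.4g>\frac{5g}{16}.\qquad\blacksquare$$

### B.5 Proof of Lemma 5

We construct unit vectors $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^{2K}$ and put $\mathbf y_t=\mathbf\Gamma\mathbf c_t$. At step $t$ we reveal $\mathbf y_t$ and then $\mathbf\Gamma^\top\mathbf N\mathbf y_t$.

Choose $\mathbf c_t$, as a measurable function of the past, orthogonal to $\mathbf c_l$ and to $\mathbf\Gamma^\top\mathbf N\mathbf y_l$ for all $l<t$. This is possible because there are fewer than $2K$ constraints. It ensures that $\mathbf y_l^\top\mathbf N\mathbf y_t=0$ for $l<t$.

**Step 1, the conditional law.** Let $\mathbf\Pi_t$ project onto $\{\mathbf N\mathbf y_l:l<t\}^\perp$, and let $\mathbf\Pi'_t$ project onto $\{\mathbf c_l:l<t\}^\perp$. Each quantity revealed before step $t$ is a linear function of $\mathbf\Gamma$ whose coefficients are determined by what was revealed earlier.

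Conditioning a standard Gaussian vector on such adaptively chosen linear functions leaves its component in their common kernel standard Gaussian. Here that component is $\mathbf\Pi_t\mathbf\Gamma\mathbf\Pi'_t$. Since $\mathbf y_t=\mathbf\Pi_t\mathbf\Gamma\mathbf\Pi_t'\mathbf c_t$, the conditional law of $\mathbf y_t$ is $\mathcal N(\mathbf 0,\mathbf\Pi_t)$.

By Ky Fan's principle and (4), the conditional mean of $\mathbf N[\mathbf y_t]$ is

$$\operatorname{tr}(\mathbf\Pi_t\mathbf N)\ \ge\ \operatorname{tr}\mathbf N-\sum_{b<t}\lambda_b(\mathbf N)_+\ >\ 0 .$$

**Step 2, each vector is positive with constant probability.** After subtracting this mean, $\mathbf N[\mathbf y_t]$ has the form $X=\sum_i\alpha_i(\xi_i^2-1)$. Here the $\xi_i$ are independent standard Gaussians and the $\alpha_i$ are not all zero. We have

$$\mathbb EX^2=2\sum_i\alpha_i^2,\qquad\mathbb EX^4=12\Big(\sum_i\alpha_i^2\Big)^2+48\sum_i\alpha_i^4\le15(\mathbb EX^2)^2 .$$

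Hölder's inequality gives $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge\mathbb EX^2/15$. Also $\mathbb E|X|=2\mathbb EX_+\le2\sqrt{\mathbb EX^2\,\Pr(X>0)}$. Hence $\Pr(X>0)\ge1/60$.

**Step 3, counting.** The number of $t$ with $\mathbf N[\mathbf y_t]>0$ stochastically dominates a binomial variable with mean $K/60=4k$. By Chernoff's bound, it is below $k$ with probability at most $e^{-9k/8}<1/2$. The vectors $\mathbf y_t$ are mutually $\mathbf N$-orthogonal, so any $k$ positive ones span the required subspace. ∎

### B.6 Proof of Theorem 6

We have $(r+1)/2\le g\le s$ and $hK=O(s+k\log k)$, so (5) implies the hypothesis of Lemma 2. We work on its event.

**Step 1, each level succeeds.** At a level that ends with a diffuse solution, Lemmas 4(ii) and 5 apply to each sketch. A subspace on which $\mathbf N$ is positive definite is mapped injectively by $\mathbf B\mathbf Z^{1/2}$ onto a $\theta$-good subspace. With probability at least $1-\delta/4$, at least one sketch succeeds at every such level.

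Together with Lemmas 1(a) and 4(i), this shows that every $W_\theta$ contains a $\theta$-good subspace of dimension $p(\theta)$. When $p(\theta)<k$, the space $W_\theta$ is itself $\theta$-good.

The routine returns $p(\theta)<k$ only if the optimum of $(\mathcal P_U)$ is below $g$. Lemma 3 therefore gives

$$p(\theta)\ge\min\{k,\ \nu(\theta)-g+1\}.\tag{S4}$$

**Step 2, the levels cover the benchmark.** Fix $j\le k+r$, and let $\mathbf Y\in\mathbb R^{d\times j}$ hold the top $j$ eigenvectors of $\widehat{\mathbf\Sigma}^{(1)}$. Choose a set $T$ of $j$ rows whose square submatrix $\mathbf Y_{T:}$ has the largest absolute determinant.

By Cramer's rule, all entries of $\mathbf Y\mathbf Y_{T:}^{-1}$ are at most $1$ in absolute value. Hence $\|\mathbf Y_{T:}^{-1}\|_{\rm op}\le d$, and

$$\widehat{\mathbf\Sigma}^{(1)}_T\succcurlyeq\kappa_j\mathbf Y_{T:}\mathbf Y_{T:}^\top\succcurlyeq(\kappa_j/d^2)\,\mathbf I.$$

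Interlacing and (2) give $\kappa_j/(2d^2)\le\omega_j\le2\kappa_j$.

If $\omega_j>0$, let $\theta$ be the largest power of $1+\eta$ with $(1+10\eta)\theta\le\omega_j$. Then $\omega_j/2\le\theta\le\omega_j$, so $\theta$ is a level, and

$$\nu(\theta)\ge j,\qquad\theta\ge(1-11\eta)\,\omega_j.\tag{S5}$$

**Step 3, the subspace $W$.** Fix $j\in[k]$ with $\omega_{j+r}>0$, and let $i=\min\{k,\,g\lceil j/g\rceil\}\in I$. Then $j\le i\le j+g-1$.

Let $\theta$ be the level given by (S5) for the index $j+r$. Since $r\ge2(g-1)$, we have $\nu(\theta)\ge j+r\ge i+g-1$. By (S4), $p(\theta)\ge i$, so $\theta_i\ge\theta$. Thus $W$ contains a $\theta$-good subspace of dimension at least $j$. By the Courant–Fischer theorem, the compression of $\mathbf\Sigma$ to $W$ satisfies

$$\lambda_j(\mathbf\Sigma|_W)\ge(1-11\eta)\,\omega_{j+r}.$$

**Step 4, the third batch.** The space $W$ is independent of the third batch, and $\dim W=O(k^2/g+k\ell)=O(s^2\ell/g)$. By (S1), with probability at least $1-\delta/4$, the form $\widehat{\mathbf\Sigma}^{(3)}$ is within a factor $1\pm\eta$ of $\mathbf\Sigma$ on $W$. Then

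$$\lambda_j(\mathbf V^\top\mathbf\Sigma\mathbf V)\ge\frac{\lambda_j(\widehat{\mathbf\Sigma}^{(3)}|_W)}{1+\eta}\ge\frac{1-\eta}{1+\eta}\lambda_j(\mathbf\Sigma|_W)\ge(1-13\eta)\,\omega_{j+r}\ge(1-\varepsilon)\,\omega_{j+r}.\qquad\blacksquare$$

### B.7 Proof of Theorem 7

Here $g=1$. Run SHADE with $K=\bar k$ and two changes. On meeting a diffuse solution, return $\mathbf BU$ with $p=\dim U$. Before forming $W$, sparsify the kept subspaces as in Step 2 below. The hypothesis of Lemma 2 holds, and we work on its event.

**Step 1, no diffuse solution occurs at a relevant level.** If $\theta\ge\lambda_{\bar k+1}(\mathbf\Sigma)$, then $\mathbf Q$ has at most $K$ positive eigenvalues. The same is then true of $\mathbf N\preccurlyeq\mathbf Z^{1/2}\mathbf Q\mathbf Z^{1/2}$, which rules out (4). So (S4) holds at such levels.

Every level to which (S4) was applied in Step 3 of B.6 is of this kind, because it is at least $(1-11\eta)\omega_k\ge(1-\varepsilon)\omega_k$.

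**Step 2, sparsification.** A kept subspace is either some $\mathbb R^J$, which needs no change, or $\mathbf BU'$, where $\dim U'\le k$ and (3) holds on $U'$.

In the second case, choose a basis matrix $\mathbf Y$ of $U'$ with $\mathbf Y^\top\mathbf A\mathbf Y=\mathbf I$. Let $\Lambda=\sum_i\|\mathbf Y_{i:}\|_2$. For a standard Gaussian vector $\boldsymbol\xi$, (3) gives

$$\Lambda^2=\frac\pi2\big(\mathbb E\|\mathbf Y\boldsymbol\xi\|_1\big)^2\le\frac{\pi k}{4\beta}\le\frac k\beta .$$

Draw $t=\lceil192k/(\beta\eta)\rceil$ independent indices, choosing $i$ with probability $\pi_i=\|\mathbf Y_{i:}\|_2/\Lambda$. Let $\widetilde{\mathbf Y}$ be the average of the corresponding matrices $\mathbf e_i\mathbf Y_{i:}/\pi_i$. It is unbiased, and since $\mathbf H_{ii}\le24$,

$$\mathbb E\|\mathbf H^{1/2}(\widetilde{\mathbf Y}-\mathbf Y)\|_F^2\le24\Lambda^2/t\le\eta/8 .$$

With probability at least $1/2$, this squared norm is below $\eta/4$.

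In that event, take $\mathbf u\ne\mathbf 0$ and put $\mathbf y=\mathbf Y\mathbf u$, $\mathbf z=\widetilde{\mathbf Y}\mathbf u$ and $\mathbf f=\mathbf z-\mathbf y$. Using $-\mathbf H\preccurlyeq\mathbf Q\preccurlyeq\mathbf H$ and (3),

$$\mathbf Q[\mathbf z]=\mathbf Q[\mathbf y]+2\mathbf z^\top\mathbf Q\mathbf f-\mathbf Q[\mathbf f]\ \ge\ \tfrac12\|\mathbf u\|_2^2-\eta\mathbf H[\mathbf z]-\tfrac2\eta\mathbf H[\mathbf f]\ >\ -\eta\mathbf H[\mathbf z].$$

So $\mathbf B\widetilde{\mathbf Y}$ has full column rank, and its range is $\frac{1-\eta}{1+\eta}\theta$-good. It has at most $t+2k$ non-zero rows.

Replace each kept subspace of this type by the joint range of $\lceil\log_2(4k/\delta)\rceil$ independent copies of $\mathbf B\widetilde{\mathbf Y}$. There are at most $k$ kept subspaces, so with probability at least $1-\delta/4$ each has a successful copy.

**Step 3, conclusion.** Now $\dim W=O(k^2\log(2k/\delta))=O(s^2\ell)$. Steps 3 and 4 of B.6 apply with an extra factor $1-2\eta$, giving $1-15\eta\ge1-\varepsilon$.

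The number of features is $O(k(t+k)\log(2k/\delta))$, and $t=O(ks\bar k\log(2\bar k)/\varepsilon^2)$. If $\mathbf\Sigma$ is given, use it in place of all three sample covariances. All the accuracy conditions then hold trivially. ∎

### B.8 Proof of Corollary 8

Here $\omega_j=\lambda_j$ for $j\le k$. Apply Theorem 6 with $k'=k-r$ components, and call the output $\mathbf V'$. Put $\alpha_j=\lambda_j-\lambda_{k+1}\ge\gamma\lambda_j$ for $j\le k$, and $\mathbf C=\mathbf V^{\star\top}\mathbf V'$. Then

$$\mathbf V'^\top(\mathbf\Sigma-\lambda_{k+1}\mathbf I)\mathbf V'\preccurlyeq\mathbf C^\top\operatorname{diag}(\alpha_1,\dots,\alpha_k)\,\mathbf C .$$

The $j$-th eigenvalue of the left side is at least $\alpha_{j+r}-\varepsilon\lambda_{j+r}\ge(1-\varepsilon/\gamma)\alpha_{j+r}$. By the Cauchy–Binet formula, the determinant of the right side is at most $\alpha_1\cdots\alpha_{k'}\det(\mathbf C^\top\mathbf C)$. Hence

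$$\det(\mathbf C^\top\mathbf C)\ge(1-\varepsilon/\gamma)^{k'}\,\frac{\alpha_{k'+1}\cdots\alpha_k}{\alpha_1\cdots\alpha_r}\ge e^{-2k\varepsilon/\gamma}\Big(\frac{\gamma\lambda_k}{\lambda_1}\Big)^{r}.$$

Complete $\mathbf V'$ to an orthonormal $\mathbf V$ with $k$ columns. Applying $1-x\le-\log x$ to the eigenvalues of $\mathbf C^\top\mathbf C$ gives

$$\sin^2\angle(\mathbf V,\mathbf V^\star)\le\frac{2\varepsilon}\gamma+\frac rk\log\frac{e\lambda_1}{\gamma\lambda_k}.$$

There is an orthogonal $\mathbf O$ such that $\chi=\|\mathbf V-\mathbf V^\star\mathbf O\|_F$ satisfies $\chi^2\le2k\sin^2\angle(\mathbf V,\mathbf V^\star)$.

Let $\mathbf X$ keep the $s$ rows of $\mathbf V$ of largest norm. It is a nearest matrix to $\mathbf V$ with at most $s$ non-zero rows, so $\|\mathbf X-\mathbf V\|_F\le\chi$. Let $\widetilde{\mathbf V}$ be a polar factor of $\mathbf X$ supported on those rows. It is a nearest orthonormal matrix to $\mathbf X$, so $\|\widetilde{\mathbf V}-\mathbf X\|_F\le\chi$. Therefore

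$$k\sin^2\angle(\widetilde{\mathbf V},\mathbf V^\star)\le\|\widetilde{\mathbf V}-\mathbf V^\star\mathbf O\|_F^2\le9\chi^2\le18k\sin^2\angle(\mathbf V,\mathbf V^\star).\qquad\blacksquare$$

### B.9 Proof of Proposition 9

**Step 1, the instances.** Let $b=\lfloor s/q\rfloor\ge2$. Take $b$ independent Haar-distributed orthonormal bases of $\mathbb R^q$, and let $\mathbf\Pi$ be $1/b$ times the Gram matrix of these $bq$ vectors. Then $\mathbf\Pi$ is a projector of rank $q$ with constant diagonal $1/b$.

By concentration on the sphere and a union bound, some realization has all off-diagonal entries bounded in absolute value by $\mu=C\sqrt{q\log s}/s\ge1/s$. Fix such a realization.

The matrix $\mathbf\Delta=(\mathbf\Pi-\mathbf I/b)/2$ has zero diagonal and operator norm at most $1/2$. It has $q$ eigenvalues that are at least $1/4$, and the others are negative. Place it on a uniformly random ordered tuple $S$ of $bq$ distinct coordinates, obtaining $\mathbf\Delta^S$, and let $\mathbf\Sigma=\mathbf I+\mathbf\Delta^S$.

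**Step 2, correlations.** Let $L_S$ be the likelihood ratio with respect to $\mathcal N(\mathbf 0,\mathbf I)$, and let $\mathbb E_0$ be expectation under that law. Gaussian integration gives

$$\mathbb E_0L_SL_{S'}=\det(\mathbf I-\mathbf\Delta^S\mathbf\Delta^{S'})^{-1/2}.$$

Traces of powers of $\mathbf\Delta^S\mathbf\Delta^{S'}$ involve only the principal submatrices on $O=S\cap S'$. With $t=|O|$, put

$$f=\|\mathbf\Delta^S_O\|_F\,\|\mathbf\Delta^{S'}_O\|_F\le\min\{t^2\mu^2,\ t/4\}.$$

The trace of the $i$-th power is at most $4^{1-i}f$ in absolute value. Expanding the logarithm of the determinant therefore gives $\mathbb E_0L_SL_{S'}\le e^f$. For independent $S,S'$ we also have $\Pr(|O|\ge t)\le(s^2/d)^t\le e^{-2t}$.

Let $u=\lceil\log(400T^2s^2)\rceil$. For small $c$, the hypothesis implies $n<1/(6u^2\mu^2)$, and in particular $u\mu<1$. Let $\mathcal A$ be any set of placements of probability at least $1/(20T)$, and let $L_{\mathcal A}$ be the average of $L_S$ over $\mathcal A$. Then

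$$\mathbb E_0(L_{\mathcal A}-1)^2\le2u^2\mu^2+400T^2\sum_{t>u}e^{-7t/4}\le3u^2\mu^2<\frac1{2n}.\tag{S6}$$

**Step 3, one query.** Fix $\phi$, with means $p_0$ under the null law and $p_S$ under placement $S$. If $p_0$ is not a valid answer under $S$, then $x=|p_S-p_0|$ exceeds both $1/n$ and $\sqrt{p_S(1-p_S)/n}$. It follows that

$$\operatorname{Var}_0\phi\le p_0(1-p_0)\le p_S(1-p_S)+x\le2nx^2 .$$

Let $\mathcal A$ be the set of such $S$ for which $p_S-p_0$ has a given sign, and suppose it is non-empty. Averaging over $\mathcal A$ shows that $|\mathbb E_0(\phi-p_0)(L_{\mathcal A}-1)|$ is positive and at least $\sqrt{\operatorname{Var}_0\phi/(2n)}$.

The Cauchy–Schwarz inequality gives $\mathbb E_0(L_{\mathcal A}-1)^2\ge1/(2n)$. By (S6), $\mathcal A$ has probability below $1/(20T)$.

**Step 4, the output.** Fix the algorithm's randomness, and let the oracle answer $p_0$ whenever that is valid. With probability at least $9/10$ over $S$, all $T$ answers are the null ones. The output is then a matrix $\mathbf V$ that does not depend on $S$.

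For this matrix, $\lambda_1(\mathbf V^\top\mathbf\Sigma\mathbf V)\le1+\frac12\|\mathbf V_{S:}\|_F^2$ and $\mathbb E\|\mathbf V_{S:}\|_F^2\le s^2/d\le1/40$. By Markov's inequality, this eigenvalue reaches $9/8$ with probability at most $1/10$. ∎

### B.10 Proof of Remark 10

Put $\xi=\varepsilon(r+1)/(8s)$. By (S1), with probability at least $1-\delta/2$, all sample variances of one batch have relative error at most $\xi$.

Keep the coordinates whose sample variance exceeds $1+\xi$. They all lie in the support of $\mathbf\Delta$, and every coordinate that is not kept has $\mathbf\Delta_{ii}\le3\xi$. Pad the kept set to a set $T$ of size $s$.

Write $\mathbf\Delta$ as the Gram matrix of vectors $\mathbf a_i$. The matrix $\sum_{i\notin T}\mathbf a_i\mathbf a_i^\top$ has trace at most $3s\xi$, so its $(r+1)$-st eigenvalue is at most $3\varepsilon/8$. Weyl's inequality gives $\lambda_j(\mathbf\Delta_T)\ge\lambda_{j+r}(\mathbf\Delta)-3\varepsilon/8$.

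Since $\omega_{j+r}=1+\lambda_{j+r}(\mathbf\Delta)$, we obtain $\lambda_j(\mathbf\Sigma_T)\ge(1-3\varepsilon/8)\,\omega_{j+r}$. Step 4 of B.6, applied with $W=\mathbb R^T$ and a fresh batch, then gives (1). ∎
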